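# A Short Proof of the Robins–Mark–Newey Theorem on E-Estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An E-estimator controls confounding through a model for the mean of the exposure given the confounders. Suppose that the exposure effect is linear in its parameters, and that the exposure model is correct and is fitted $n^{1/2}$-consistently by an unbiased estimating equation. The main theorem of Robins, Mark, and Newey (1992) states that the E-estimator is then asymptotically normal, and it supplies two consistent variance estimators. The second applies when the exposure model is fitted efficiently. The original proof rests on a general method-of-moments theorem and on semiparametric efficiency theory. We give a proof that uses neither. We assume independent, identically distributed data and the usual local conditions: dominated continuous derivatives, finite second moments at the true parameter, and a nonsingular Jacobian. First, existence and consistency are read off a linear equation. Second, all approximations come from one elementary lemma. Third, the formula for an efficient fit follows from the identity that makes the estimating equation unbiased. As in the original theorem, the exposures may be multivariate, discrete or continuous, and may interact with the covariates.

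## 1. Introduction

### 1.1 *The Problem*

When many covariates confound the effect of an exposure, it can be easier to model their relation to the exposure than their relation to the outcome. Let $(Y_i,S_i,X_i)$, $i=1,\dots,n$, be independent copies of an outcome $Y$, an exposure $S$, and covariates $X$. Robins, Mark, and Newey (1992), henceforth RMN, consider the model

$$Y=F'\beta+h(X)+\varepsilon,\qquad E[\varepsilon\mid S,X]=0. \tag{1}$$

Here $F$ is a known vector function of $(S,X)$, which they denote by $f_\beta(S,X)$, and $h$ is unknown. In place of a model for $h$ they assume

$$E[F\mid X]=r(X;\alpha), \tag{2}$$

where $r$ is known and $\alpha$ is finite-dimensional. Given an estimator $\hat\alpha$ and any fixed function $g$, the E-estimator $\hat\beta$ is the solution $b$ of

$$\sum_i\{Y_i-F_i'b-g(X_i)\}\{F_i-r(X_i;\hat\alpha)\}=0. \tag{3}$$

The idea goes back to Newey (1990).

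Theorem A.1 of RMN makes three assertions, under regularity conditions, when $\hat\alpha$ comes from a $n^{1/2}$-consistent root of an unbiased estimating equation. Equation (3) has an asymptotically normal solution. A sandwich formula estimates its variance consistently. Finally, if $\hat\alpha$ has the influence function of optimally weighted least squares, the variance equals the one for known $\alpha$ *minus* a nonnegative definite correction. The last assertion is a general form of the observation that an estimated propensity score can do better than the true one (Rosenbaum, 1987).

We prove all three assertions. Sections 2 and 3 illustrate the argument for a dichotomous exposure. The Appendix lists the regularity conditions and gives the general theorem and its proof.

### 1.2 *An Unbiasedness Identity*

Put $W=Y-F'\beta-g(X)$. By (1), $E[W\mid S,X]=h(X)-g(X)$. Let $A$ be a vector or matrix function of $(S,X)$ with $E[A\mid X]=0$ and $E|WA|<\infty$. Conditioning on $(S,X)$ and then on $X$ gives

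$$E[WA]=E[\{h(X)-g(X)\}A]=0. \tag{4}$$

With $A$ equal to the exposure residual $R=F-r(X;\alpha)$, this is RMN's observation that (3) is unbiased. Our point is that the third assertion is also an instance of (4). Let $D=\partial r(X;\alpha)/\partial\alpha'$ and $V=\operatorname{var}(F\mid X)$. The optimally weighted least squares estimating function is $M^{\rm eff}=D'V^{-1}R$, and

$$E[R(M^{\rm eff})'-D\mid X]=VV^{-1}D-D=0.$$

We may therefore take $A=R(M^{\rm eff})'-D$. This gives the covariance between the two estimating functions, from which the correction follows.

### 1.3 *Relationship to Earlier Proofs*

RMN sketch a Taylor expansion and justify it by applying a result of Manski (1988, Chapter 8, Corollary 1) to the stacked equations for $(\beta,\alpha)$. For the third assertion they embed the law of $S$ given $X$ in regular parametric submodels and describe the space of nuisance scores. They then identify the efficient score by appeal to Begun et al. (1983), Chamberlain (1987), and Newey (1990). Table 1 shows what replaces each step.

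**Table 1.** *Ingredients of the two proofs*

| Step | RMN | Present proof |
|---|---|---|
| Existence and consistency | Cited method-of-moments theorem | Solving a linear equation |
| Expansion and convergence of sample matrices | The same theorem | Lemma A.1, proved below |
| Variance under an efficient fit | Submodels, nuisance scores, cited efficient score, differentiation along submodels | Identity (4) |

Newey and McFadden (1994, Section 6) and Lok (2021) also obtain sandwich formulas for two-step estimators by stacking. Derivations of the variance reduction are given by Pierce (1982), Henmi and Eguchi (2004), and Lok (2021), and for a related estimator by Graham and Pinto (2018). These work with the score of a likelihood or partial likelihood for the nuisance parameter. They are well suited to logistic regression. Model (2), however, specifies only a mean, and $M^{\rm eff}$ is not given to us as a score. The tangent space argument of RMN bridges this gap. Our proof never introduces a score, so the gap does not arise.

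The individual tools are not new. The calculation $E[R(M^{\rm eff})'\mid X]=D$ is the familiar check that quasi-scores and optimal instruments are optimal (Godambe and Heyde, 1987; Newey and McFadden, 1994, Section 5). Part (a) of Lemma A.1 is a case of Newey and McFadden's Lemma 4.3. Part (c) uses a bound on a sample maximum of a kind common in empirical likelihood (Owen, 1990). The expansion we reach is the one sketched by RMN. Our contribution is to show that these tools prove the whole theorem, including the case in which only the mean of the exposure is modelled. We know of no earlier proof of that case that avoids scores.

## 2. The Argument for a Dichotomous Exposure

### 2.1 *A Known Propensity Score*

Let $F=S\in\{0,1\}$ and $g=0$. Suppose $p=\Pr(S=1\mid X)=e^{\alpha'X}/(1+e^{\alpha'X})$, and write $v=p(1-p)$. Assume that $Y$ and $X$ have finite second moments and that $E[XX']$ is nonsingular.

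If $p$ is known, (3) gives exactly

$$\hat\beta-\beta=\frac{\sum_iU_i}{\sum_iS_i(S_i-p_i)},\qquad U=W(S-p).$$

By (4), $E[U]=0$. Hence $n^{1/2}(\hat\beta-\beta)$ is asymptotically normal with variance $E[U^2]/(E[v])^2$.

### 2.2 *An Estimated Propensity Score*

Now let $\hat\alpha$ be a $n^{1/2}$-consistent root of the logistic likelihood equations. Its influence function is $\varphi=\Omega X(S-p)$, where $\Omega=(E[vXX'])^{-1}=\operatorname{var}(\varphi)$. As shown in the Appendix, estimating $\alpha$ replaces $U$ by $U+B\varphi$, where $B=-E[WvX']$ is the mean derivative of $U$ with respect to $\alpha$.

Apply (4) with $A=\{(S-p)^2-v\}X'$. This gives $E[U(S-p)X']=-B$, that is, $\operatorname{cov}(U,\varphi)=-B\Omega$. Therefore

$$\operatorname{var}(U+B\varphi)=E[U^2]-B\Omega B'. \tag{5}$$

## 3. Relationship to Weighted Least Squares

In the setting of Section 2, let $c=\Omega E[vXh(X)]$. This is the coefficient in the population regression of $h(X)$ on $X$ with weights $v$. Since $B\Omega=-c'$, we have $U+B\varphi=\{\varepsilon+h(X)-c'X\}(S-p)$, and (5) equals

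$$E[\varepsilon^2(S-p)^2]+E[v\{h(X)-c'X\}^2].$$

With known $p$, the corresponding quantity $E[U^2]$ is the same expression with $c=0$. To first order, then, fitting the propensity score removes from $h$ its best weighted linear approximation.

## 4. Discussion

The limit theorems we use are the weak law of large numbers, the central limit theorem, Slutsky's theorem, and dominated convergence. No efficiency theory is concealed in the hypotheses. For the purposes of their theorem, RMN define efficiency of $\hat\alpha$ by its influence function, and we do the same. Chamberlain's bound explains the name, but it is neither asserted by the theorem nor used here.

RMN do not list their regularity conditions, referring instead to Manski. Ours are the local conditions of the standard normality theorem for smooth method-of-moments estimators, applied to the same stacked function that RMN use. We take them in the form given by Newey and McFadden (1994, Theorem 3.4) and have not compared them with Manski's own wording. We do not need a compact parameter space or global identification. Nor do we need the square-integrable envelope that is usually added to obtain consistent variance estimates.

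The proof also never inverts $\operatorname{var}(F\mid X)$. This is useful because that matrix is singular whenever $F$ contains both an exposure and its product with a covariate. We return to this case in the Appendix.

## RÉSUMÉ

Nous donnons une démonstration élémentaire du théorème de Robins, Mark et Newey sur la normalité asymptotique des E-estimateurs et l'estimation de leur variance. Nous supposons des observations indépendantes et de même loi, un effet linéaire en ses paramètres, un modèle correct pour la moyenne de l'exposition et les conditions locales de régularité usuelles. Lorsque ce modèle est ajusté de façon efficace, la réduction de variance découle de l'identité même qui rend l'équation d'estimation sans biais.

## APPENDIX

We now state and prove the general result. The data are independent and identically distributed and satisfy (1) and (2). We write $P_n$ for the sample average and $|\cdot|$ for the Euclidean norm of a vector or matrix. The true parameter is $\theta=(\beta,\alpha)$ and a generic value is $t=(b,a)$. A function written without its parameter is evaluated at the truth. Define

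$$R(a)=F-r(X;a),\qquad D(a)=\frac{\partial r(X;a)}{\partial a'},\qquad U(b,a)=\{Y-F'b-g(X)\}R(a).$$

Let $M(a)=m(S,X,a)$ have the dimension of $\alpha$ and satisfy $E[M]=0$. Following RMN, assume that $\hat\alpha=\tilde\alpha+o_p(n^{-1/2})$, where $\tilde\alpha=\alpha+O_p(n^{-1/2})$ and $P_nM(\tilde\alpha)=0$ with probability tending to one.

Stack $U(b,a)$ and $M(a)$ into a vector $\psi(t)$, and put $G(t)=\partial\psi(t)/\partial t'$. Then

$$E[G]=\begin{pmatrix}-I&B\\0&C\end{pmatrix},\qquad I=E[RF'],\quad B=-E[WD],\quad C=E[\partial M/\partial a'].$$

The regularity conditions are as follows.

* **(R1)** There are a ball $N$ centred at $\theta$ and an integrable function $L$ of $(Y,S,X)$ such that, almost surely, $r(X;a)$ and $M(a)$ are continuously differentiable and $|G(t)|\le L$ for $t\in N$.
* **(R2)** $E|\psi|^2<\infty$.
* **(R3)** $I$ and $C$ are nonsingular.

An *influence function* of $\hat\alpha$ is a function $\varphi$ of one observation, with mean zero and finite variance, such that

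$$\hat\alpha-\alpha=P_n\varphi+o_p(n^{-1/2}). \tag{A.1}$$

The following definition is needed only for the last part of the theorem. Suppose $V=\operatorname{var}(F\mid X)$ is finite. Let $H(X;a)$ be a matrix of weights, differentiable in $a$ at $\alpha$, whose value there satisfies

$$VH=D. \tag{A.2}$$

Put $M^{\rm eff}(a)=H(X;a)'R(a)$ and $J=-E[\partial M^{\rm eff}/\partial a']$. We call $\hat\alpha$ *semiparametric efficient* if $J$ exists and is nonsingular and $J^{-1}M^{\rm eff}$ is an influence function of $\hat\alpha$. RMN's definition is the case $H=V^{-1}D$.

**Theorem A.1** (Robins, Mark, and Newey). *Assume (1), (2), and (R1)–(R3), with $\hat\alpha$ obtained from $M$ as above.*

*(i) With probability tending to one, (3) has a unique solution $\hat\beta$, and $n^{1/2}(\hat\beta-\beta)$ converges in law to a normal distribution with mean zero.*

*(ii) The variance of this distribution is consistently estimated by*

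$$\hat I^{-1}\hat\Lambda(\hat I')^{-1}, \tag{A.3a}$$

*where*

$$\hat I=P_n[R(\hat\alpha)F'],\qquad \hat B=P_n\frac{\partial U(\hat\beta,\hat\alpha)}{\partial a'},\qquad \hat C=P_n\frac{\partial M(\hat\alpha)}{\partial a'},$$

$$\hat\Lambda=P_n[\hat K\hat K'],\qquad \hat K=U(\hat\beta,\hat\alpha)-\hat B\hat C^{-1}M(\hat\alpha).$$

*(iii) If $\hat\alpha$ is semiparametric efficient, the variance is also consistently estimated by*

$$\hat I^{-1}\hat\Sigma(\hat I')^{-1}-\hat Q\hat\Omega\hat Q', \tag{A.3b}$$

*where $\hat\Sigma=P_n[U(\hat\beta,\hat\alpha)U(\hat\beta,\hat\alpha)']$, $\hat Q=\hat I^{-1}\hat B$, and $\hat\Omega$ is any consistent estimator of the asymptotic variance $\Omega$ of $n^{1/2}(\hat\alpha-\alpha)$.*

**Applications of Theorem A.1.** In Section 2, the stated moment and rank conditions imply (R1)–(R3). There $D=vX'$ and $V=v$, so $H=X'$ and $M^{\rm eff}=X(S-p)$. Dividing (A.3b) by $n$ gives equation (9) of RMN.

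For an interaction, let $F=(S',S_1X_k)'$, where $S_1$ and $X_k$ are components of $S$ and $X$. Write $F=Z(X)S$. Suppose that $E[S\mid X]=\mu(X;\alpha)$, with $\mu$ twice differentiable in $\alpha$, and that $V_S=\operatorname{var}(S\mid X)$ is nonsingular. Then $r=Z\mu$, and $V=ZV_SZ'$ is singular. Nevertheless (A.2) holds if $H$ is $V_S^{-1}\partial\mu/\partial\alpha'$ with a row of zeros appended. The resulting $M^{\rm eff}$ is the estimating function for the optimally weighted regression of $S$ on $X$.

**Proof of Theorem A.1.** All the approximations are contained in the following lemma.

**Lemma A.1.** *Under (R1) and (R2), any random sequence $t_n=\theta+O_p(n^{-1/2})$ satisfies*

*(a) $P_nG(t_n)=E[G]+o_p(1)$;*

*(b) $P_n\psi(t_n)=P_n\psi+E[G]\,(t_n-\theta)+o_p(n^{-1/2})$;*

*(c) $P_n[\psi(t_n)\psi(t_n)']=E[\psi\psi']+o_p(1)$.*

*Proof.* For small $\delta>0$, let $\omega_\delta=\sup_{|t-\theta|\le\delta}|G(t)-G|\le2L$. By continuity and dominated convergence, $E[\omega_\delta]\to0$ as $\delta\to0$. With probability tending to one, every $t$ on the segment from $\theta$ to $t_n$ satisfies

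$$|P_nG(t)-E[G]|\le P_n\omega_\delta+|P_nG-E[G]|=E[\omega_\delta]+o_p(1).$$

Since $\delta$ is arbitrary, the left side is $o_p(1)$ uniformly on the segment. The endpoint gives (a), and integration along the segment gives (b).

For (c), note that $\max_iL_i=o_p(n)$, because for each $\eta>0$

$$\Pr(\max_iL_i>n\eta)\le n\Pr(L>n\eta)\le\eta^{-1}E[L\,1\{L>n\eta\}]\to0.$$

Put $\Delta=\psi(t_n)-\psi$. When $t_n\in N$ we have $|\Delta|\le L|t_n-\theta|$, so

$$P_n|\Delta|^2\le n|t_n-\theta|^2\cdot n^{-1}\max_iL_i\cdot P_nL=o_p(1).$$

By the Cauchy–Schwarz inequality, the left side of (c) differs from $P_n[\psi\psi']$ by at most $P_n|\Delta|^2+2(P_n|\Delta|^2\,P_n|\psi|^2)^{1/2}=o_p(1)$. The law of large numbers gives (c). ∎

*Proof of (i).* The $M$ rows of (b), at $t_n=(\beta,\tilde\alpha)$, give $0=P_nM+C(\tilde\alpha-\alpha)+o_p(n^{-1/2})$. Thus $-C^{-1}M$ is an influence function of $\hat\alpha$.

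Since $U$ is affine in $b$, equation (3) is exactly

$$\hat I(b-\beta)=P_nU(\beta,\hat\alpha).$$

Apply the lemma at $t_n=(\beta,\hat\alpha)$. By (a), $\hat I\to I$ in probability, so there is a unique solution with probability tending to one. By (b) and (A.1), for *any* influence function $\varphi$ of $\hat\alpha$,

$$\hat I(\hat\beta-\beta)=P_n[U+B\varphi]+o_p(n^{-1/2}).$$

Identity (4) with $A=R$ gives $E[U]=0$. By the central limit theorem and Slutsky's theorem, $n^{1/2}(\hat\beta-\beta)$ is asymptotically normal with mean zero and variance

$$I^{-1}\operatorname{var}(U+B\varphi)\,(I')^{-1}. \tag{A.4}$$

*Proof of (ii).* By (i), the lemma applies at $\hat\theta=(\hat\beta,\hat\alpha)$. Part (a) gives $\hat B\to B$ and $\hat C\to C$ in probability. We have $\hat K=\hat T\psi(\hat\theta)$, where $\hat T=(\mathrm{Id},\,-\hat B\hat C^{-1})$ and $\mathrm{Id}$ is the identity matrix. Hence, by (c),

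$$\hat\Lambda=\hat T\,P_n[\psi(\hat\theta)\psi(\hat\theta)']\,\hat T'=\operatorname{var}(U-BC^{-1}M)+o_p(1).$$

So (A.3a) converges in probability to (A.4), evaluated with $\varphi=-C^{-1}M$.

*Proof of (iii).* We evaluate (A.4) with $\varphi=J^{-1}M^{\rm eff}$ instead. By (A.2),

$$E[R(M^{\rm eff})'\mid X]=VH=D. \tag{A.5}$$

This has two consequences. First, by the product rule, $-\partial M^{\rm eff}/\partial a'$ is $H'D$ plus a term linear in $R$ whose coefficients depend only on $X$. That term has conditional mean zero, so

$$J=E[H'D]=E[M^{\rm eff}(M^{\rm eff})'].$$

Thus $J$ is symmetric and $\Omega=\operatorname{var}(\varphi)=J^{-1}$.

Second, $A=R(M^{\rm eff})'-D$ has conditional mean zero given $X$. Also $WA=U(M^{\rm eff})'-WD$ is integrable, because $U$ and $M^{\rm eff}=J\varphi$ are square integrable and $|WD|\le L$. Identity (4) gives

$$E[U(M^{\rm eff})']=E[WD]=-B,$$

that is, $\operatorname{cov}(U,\varphi)=-B\Omega$. Writing $\Sigma=E[UU']$, we obtain

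$$\operatorname{var}(U+B\varphi)=\Sigma-2B\Omega B'+B\Omega B'=\Sigma-B\Omega B'.$$

Finally, $\hat\Sigma\to\Sigma$ by (c), $\hat Q\to I^{-1}B$ by (a), and $\hat\Omega\to\Omega$ by hypothesis, all in probability. Therefore (A.3b) converges in probability to (A.4). ∎
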